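# A short proof of subsequential convergence for bilevel ESG multi-portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cesarone et al. (2023) model ESG-oriented multi-portfolio selection as a bilevel program and solve a relaxation of it by sequential convex approximation, with no proximal term. Their main theorem says that every limit point of the iterates is a KKT point of the relaxation. We give a short, self-contained proof under the same hypotheses: convex compact feasible sets, a strongly convex quadratic lower level, a positive tolerance, a large enough regularization parameter and exactly solved subproblems. The proof uses one two-sided estimate, obtained by completing a square, and one separating line in the plane. It needs no limit subproblem and no continuity of feasible-set or solution mappings.

**Keywords** Bilevel optimization · Multi-portfolio selection · Sequential convex approximation · KKT conditions

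**Mathematics Subject Classification** 90C26 · 90C30 · 65K10 · 91G10

## 1 Introduction

A firm that manages several accounts can improve its Environmental, Social and Governance (ESG) score by rewarding clients who hold highly rated assets. The clients interact through transaction costs, so their response to the rewards is a Nash equilibrium. Cesarone et al. (2023) describe this situation by a bilevel program and relax its value-function constraint by a positive tolerance. Their algorithm alternates between the lower-level problem and a convex inner approximation of the relaxed program. Their Theorem 3.4 states that its limit points satisfy the Karush–Kuhn–Tucker (KKT) conditions.

Inner approximation methods go back to Marks and Wright (1978). For bilevel programs, related schemes with a proximal term are analyzed by Lampariello and Sagratella (2020) and Ye et al. (2023). Without such a term, descent alone does not force consecutive iterates together. The usual remedy is to show that a limit point solves the subproblem built at that point. Cesarone et al. (2023) do so through the stability theory of Bank et al. (1982), and Lu (2012, Theorem 3.4) uses an error bound of Robinson. The shortest argument we know is that of Razaviyayn et al. (2015, Theorem 4), who test late subproblems with strictly feasible points of the limit subproblem. Each of these routes needs convexity and continuity properties of the approximations, and ends with the multiplier theorem of convex programming.

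We compare the subproblems directly with the original problem, and so never form the limit subproblem. Under the hypotheses of Cesarone et al. (2023), recalled in Sects. 2 and 3:

- Completing a square shows that the approximate constraint exceeds the true one by a nonnegative amount that is at most quadratic in the distance from the current incentives.
- This one estimate gives differentiability of the value function, feasibility and descent. It also excludes, at a limit point, any direction that improves the objective and is strictly feasible to first order.
- A separating line in the plane then gives the multiplier.

The theorem is due to Cesarone et al. (2023), and the individual tools are known. Testing a subproblem with a strictly feasible point comes from Razaviyayn et al. (2015). Quadratic bounds on the approximation error are used, for objective functions, by Mairal (2013, Lemma 2.1). Our estimate is an instance of the smoothness of the optimal value of a linearly perturbed, strongly convex problem (see Nesterov 2005, Theorem 1). The last step is the classical derivation of the Fritz John conditions (John 1948; Mangasarian and Fromovitz 1967). Our contribution is the shorter proof that results from combining them.

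Section 2 sets up the model and Sect. 3 contains the whole proof. Section 4 compares it with the earlier ones, and Sect. 5 concludes.

## 2 Problem model

The model and its notation are those of Cesarone et al. (2023).

### 2.1 The accounts' game

There are $K$ assets and $N$ accounts. Account $\nu$ chooses a portfolio $y^\nu$ in a nonempty, convex and compact set $Y_\nu\subseteq\mathbb R^K$. We write $y=(y^1,\dots,y^N)$ and $Y\triangleq Y_1\times\dots\times Y_N$. Given an incentive $\tau^\nu$, the account minimizes over $y^\nu$

$$
\theta_\nu\triangleq-b^\nu(\mu^\nu)^\top y^\nu+\frac{\rho^\nu}{2}(b^\nu)^2(y^\nu)^\top\Sigma^\nu y^\nu+b^\nu(y^\nu-v^\nu)^\top\Omega\sum_{j=1}^N b^j(y^j-v^j)-\tau^\nu b^\nu ESG^\top y^\nu .
$$

Here $b^\nu\ge0$ is the budget and $\rho^\nu\ge0$ the risk aversion. The vectors $\mu^\nu$, $v^\nu$ and $ESG$ contain the expected returns, the current positions and the assets' scores. The covariance matrices $\Sigma^\nu$ and the market impact matrix $\Omega$ are symmetric and positive semidefinite.

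Put $M_\nu\triangleq(b^\nu)^2(\Omega+\rho^\nu\Sigma^\nu)$ and

$$
p(\tau,y)\triangleq\tfrac12y^\top Qy+d^\top y+\tau^\top Cy,
$$

where the symmetric positive semidefinite matrix $Q$, the vector $d$ and the matrix $C$ are given blockwise by

$$
\begin{aligned}
(Qy)^\nu&=M_\nu y^\nu+b^\nu\Omega\textstyle\sum_j b^jy^j,\\
d^\nu&=-b^\nu\mu^\nu-(b^\nu)^2\Omega v^\nu-b^\nu\Omega\textstyle\sum_j b^jv^j,\\
(Cy)_\nu&=-b^\nu ESG^\top y^\nu .
\end{aligned}
$$

Then $\nabla_{y^\nu}\theta_\nu=\nabla_{y^\nu}p$. By convexity, and since $Y$ is a product, the Nash equilibria and the minimizers of $p(\tau,\cdot)$ on $Y$ are the same points, namely those $w\in Y$ with

$$
\nabla_yp(\tau,w)^\top(y-w)\ge0\qquad\forall y\in Y. \tag{1}
$$

We denote this set by $SOL(\tau)$, and put $\phi(\tau)\triangleq\min_{y\in Y}p(\tau,y)$ for $\tau\in\mathbb R^N$.

### 2.2 The relaxed bilevel program

The firm picks $\tau$ in a nonempty, convex and compact set $T\subseteq\mathbb R^N_+$, and its objective is $F(y)\triangleq-ESG^\top\sum_\nu b^\nu y^\nu$. Fix a tolerance $\epsilon>0$ and a parameter $\beta$, and let

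$$
p_\beta(\tau,y)\triangleq p(\tau,y)+\tfrac\beta2\|\tau\|^2,\qquad \phi_\beta(\tau)\triangleq\phi(\tau)+\tfrac\beta2\|\tau\|^2 .
$$

With $z=(\tau,y)$ and $Z\triangleq T\times Y$, the relaxed program is

$$
\text{minimize}_{z\in Z}\ F(y)\quad\text{s.t.}\quad g(z)\triangleq p_\beta(\tau,y)-\phi_\beta(\tau)-\epsilon\le0. \tag{P}
$$

The terms in $\beta$ cancel, so $g(z)=p(\tau,y)-\phi(\tau)-\epsilon$.

## 3 How to prove convergence

The remaining hypotheses are conditions (8) and (9) of Cesarone et al. (2023).

**Assumption A** There are $\sigma>0$ and $\Gamma\ge0$ such that $M_\nu\succeq\sigma I$ and $(b^\nu)^2\|ESG\|^2\le\Gamma$ for every $\nu$. Moreover, $\beta\ge\Gamma/\sigma$.

Since $\Omega\succeq0$, and by the Cauchy–Schwarz inequality, every $u\in\mathbb R^{NK}$ satisfies

$$
u^\top Qu\ge\sum_\nu(u^\nu)^\top M_\nu u^\nu\ge\sigma\|u\|^2,\qquad \|Cu\|^2\le\Gamma\|u\|^2. \tag{2}
$$

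In particular, $SOL(\tau)$ is a single point.

**Proposition 3.1** *Under Assumption A, let $s\in\mathbb R^N$ and $w=SOL(s)$. Then*

$$
0\le p(\tau,w)-\phi(\tau)\le\tfrac\beta2\|\tau-s\|^2\qquad\forall\tau\in\mathbb R^N. \tag{3}
$$

*Consequently, $\phi$ is differentiable, with $\nabla\phi(s)=Cw$.*

*Proof* The left inequality holds by the definition of $\phi$. For $y\in Y$ and $u=y-w$, relations (1) and (2) give

$$
\begin{aligned}
p(\tau,y)-p(\tau,w)&=\nabla_yp(s,w)^\top u+\tfrac12u^\top Qu+(\tau-s)^\top Cu\\
&\ge\tfrac\sigma2\|u\|^2-\sqrt\Gamma\,\|\tau-s\|\,\|u\|\ \ge\ -\tfrac{\Gamma}{2\sigma}\|\tau-s\|^2 .
\end{aligned}
$$

Minimizing over $y$ yields the right inequality. Since $p(\tau,w)=\phi(s)+(Cw)^\top(\tau-s)$, the last assertion follows from (3). □

The algorithm starts from any $z^0=(\tau^0,y^0)\in Z$ and repeats two steps for $k=0,1,\dots$

**Step 1** Set $w^k=SOL(\tau^k)$.

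**Step 2** Let $z^{k+1}=(\tau^{k+1},y^{k+1})$ be any solution of

$$
\text{minimize}_{z\in Z}\ F(y)\quad\text{s.t.}\quad g_k(z)\le0, \tag{P$_k$}
$$

where $g_k(z)\triangleq p_\beta(\tau,y)-p_\beta(\tau^k,w^k)-\nabla_\tau p_\beta(\tau^k,w^k)^\top(\tau-\tau^k)-\epsilon$.

Because $p$ is affine in $\tau$, we have

$$
g_k(z)=p(\tau,y)-p(\tau,w^k)+\tfrac\beta2\|\tau-\tau^k\|^2-\epsilon .
$$

The feasible set of (P$_k$) is compact and contains $(\tau^k,w^k)$, so Step 2 is well defined. Taking $s=\tau^k$ in (3), we obtain

$$
\boxed{\,g(z)\ \le\ g_k(z)\ \le\ g(z)+\tfrac\beta2\|\tau-\tau^k\|^2\,} \tag{4}
$$

for all $z$. Nothing else about $g_k$ or $w^k$ will be needed.

Below, $N_S(x)$ is the normal cone to a convex set $S$ at $x$.

**Theorem 3.2** (Cesarone et al. 2023, Theorem 3.4) *In the setting of Sect. 2 and under Assumption A, every limit point $\bar z=(\bar\tau,\bar y)$ of $\{z^k\}$ is a KKT point of* (P). *That is, $\bar z\in Z$, $g(\bar z)\le0$, and there is $\bar\lambda\ge0$ with $\bar\lambda g(\bar z)=0$ and*

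$$
0\in\begin{pmatrix}0\\ \nabla F(\bar y)\end{pmatrix}+\bar\lambda\begin{pmatrix}\nabla_\tau p_\beta(\bar\tau,\bar y)-\nabla\phi_\beta(\bar\tau)\\ \nabla_yp_\beta(\bar\tau,\bar y)\end{pmatrix}+N_T(\bar\tau)\times N_Y(\bar y). \tag{5}
$$

*In particular, this holds for every limit point $(\bar\tau,\bar y,\bar w)$ of $\{(\tau^k,y^k,w^k)\}$.*

*Proof* For $k\ge1$, (4) gives $g_k(z^k)=g(z^k)\le g_{k-1}(z^k)\le0$. Thus $z^k$ is feasible for both (P) and (P$_k$), and $F(y^{k+1})\le F(y^k)$. By continuity, $\bar z\in Z$ and

$$
g(\bar z)\le0,\qquad F(y^k)\ge F(\bar y)\quad\forall k\ge1. \tag{6}
$$

Consider the affine functions

$$
a(z)\triangleq\nabla F(\bar y)^\top(y-\bar y),\qquad \ell(z)\triangleq g(\bar z)+\nabla g(\bar z)^\top(z-\bar z).
$$

We claim that

$$
z\in Z,\quad \ell(z)<0\quad\Longrightarrow\quad a(z)\ge0. \tag{7}
$$

For $t\in(0,1]$, let $z_t=(\tau_t,y_t)\triangleq\bar z+t(z-\bar z)\in Z$, and choose $k=k(t)$ with $\|\tau^k-\bar\tau\|\le t$. Then $\|\tau_t-\tau^k\|=O(t)$, and (4) gives

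$$
g_k(z_t)\le g(z_t)+O(t^2)=(1-t)g(\bar z)+t\,\ell(z)+o(t)<0
$$

for all small $t$. So $z_t$ is feasible for (P$_k$), and $F(y_t)\ge F(y^{k+1})\ge F(\bar y)$ by (6). This proves (7).

By (7), the convex set $\{(a(z),\ell(z)):z\in Z\}\subseteq\mathbb R^2$ misses the open negative quadrant. Separating the two by a line, we find $\alpha,\bar\lambda\ge0$, not both zero, such that

$$
\alpha\,a(z)+\bar\lambda\,\ell(z)\ge0\qquad\forall z\in Z. \tag{8}
$$

At $\hat z\triangleq(\bar\tau,SOL(\bar\tau))$, the convexity of $g(\bar\tau,\cdot)$ gives $\ell(\hat z)\le g(\hat z)=-\epsilon$. Hence $\alpha>0$, and we scale so that $\alpha=1$. At $z=\bar z$, (8) reads $\bar\lambda g(\bar z)\ge0$, so $\bar\lambda g(\bar z)=0$. Now (8) becomes

$$
\nabla F(\bar y)^\top(y-\bar y)+\bar\lambda\,\nabla g(\bar z)^\top(z-\bar z)\ge0\qquad\forall z\in T\times Y,
$$

which is (5). □

**Remark 3.1** The proof uses the fact that two disjoint nonempty convex subsets of $\mathbb R^2$ lie in opposite closed half-planes determined by some line (Rockafellar 1970, Theorem 11.3). Even this can be avoided by setting

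$$
\bar\lambda\triangleq\inf\left\{\frac{a(z)}{-\ell(z)}:\ z\in Z,\ \ell(z)<0\right\}.
$$

By (7) and $\ell(\hat z)\le-\epsilon$, this number lies in $[0,a(\hat z)/\epsilon]$. With $\alpha=1$, inequality (8) holds by definition wherever $\ell<0$.

Now take $z,z'\in Z$ with $\ell(z)<0\le\ell(z')$. By (7) and continuity, $a$ is nonnegative at the point of the segment $[z,z']$ where $\ell$ vanishes. This says that

$$
a(z')+\ell(z')\,\frac{a(z)}{-\ell(z)}\ge0 .
$$

Taking the infimum over $z$ gives (8) at $z'$.

**Remark 3.2** The same proof covers two variations.

(i) The bound $\beta\ge\Gamma/\sigma$ serves only to ensure that $\frac12u^\top Qu+r^\top Cu+\frac\beta2\|r\|^2\ge0$ for all $r$ and $u$, that is, that $p_\beta$ is convex. It may therefore be replaced by convexity of $p_\beta$.

(ii) The objective $F$ may be any differentiable function, provided Step 2 returns a global minimizer.

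## 4 Comparison with earlier proofs

The argument of Razaviyayn et al. (2015) applies to (P) from the first feasible iterate onward, with $Z$ kept as an abstract constraint. Its hypotheses must be verified first. The approximate constraint has to be convex, jointly continuous in the variable and the base point, an upper bound for $g$, and tangent to $g$ at the base point. Table 1 lists what each route requires for the present problem.

**Table 1** Ingredients of the three proofs

| | Cesarone et al. (2023) | Via Razaviyayn et al. (2015) | This paper |
|---|---|---|---|
| Gradient of $\phi_\beta$; inner approximation | Schur complement and cited value-function results | To be verified | Estimate (3) |
| Continuity of $SOL$ or of the approximation in the base point | Used | Used | Not used |
| Stability of feasible sets, optimal values and solution sets | Used | Not used | Not used |
| Optimality of $\bar z$ for a limit subproblem | By stability theory | By test points and a closure argument | Not used |
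| Source of the multiplier | KKT theorem for convex programs | KKT theorem for convex programs | A line in the plane, or an explicit infimum |

The saving comes from the right inequality in (4). It bounds every approximate constraint in terms of the fixed function $g$, so it is enough that some $\tau^k$ lie near $\bar\tau$. Separation needs only the strict inequality in (7), so no closure argument is required either.

The theorem of Razaviyayn et al. (2015) has a wider scope, since it allows several constraints and nonsmooth convex terms and assumes no quadratic error bound. Our claim of a simpler proof concerns Theorem 3.2.

## 5 Conclusions

Under its original hypotheses, the convergence theorem of Cesarone et al. (2023) follows from estimate (4) and an elementary argument in the plane. Like the original, the result concerns limit points, and does not assert that the whole sequence converges. Positivity of the tolerance is what makes the coefficient of the objective in (8) nonzero. The case $\epsilon=0$, and lower levels with a nondifferentiable value function, are not covered.
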